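# How far does the fourth-root law extend? Sharp estimates for retail price management with a general market share

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy retailer faces a Brownian wholesale price with drift and pays a fixed cost $c$ for each change of tariff. For a truncated linear market share and no drift, the continuation region is known to have measure of order $c^{1/4}$. We allow any continuous nonincreasing market share, and ask which rates can hold for more than a null set of values of the operating cost coefficient $b$. The measure can be of exact order $c^\gamma$ on such a set if and only if $1/6<\gamma\le 1/3$. For market shares of class $C^s$, $1<s<2$, the range is exactly $s/(2s+4)<\gamma\le 1/(s+2)$. Single intervals behave better: for every market share and almost every $b$, the longest continuation interval is $O(c^{1/4}|\log c|^a)$ for each $a>1/4$, and an example shows that $a=1/4$ is not allowed. We also prove that, for almost every $b$, the loss of value is at least of order $\sqrt c$, with a sharp constant.

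## 1 Introduction

A retailer of electricity or gas pays a wholesale price that moves continuously, and charges a tariff that is costly to revise. Basei [3] describes this situation by the impulse control problem

$$
V(x)=\sup\ \mathbb E_x\bigg[\int_0^\infty e^{-\rho t}\big(X_t\Phi(X_t)-b\,\Phi(X_t)^2\big)\,dt-c\sum_k e^{-\rho\tau_k}\bigg]. \tag{1.1}
$$

Here $X$ is the spread between the two prices, $\Phi$ is the market share, $b$ measures the operating costs, and $c$ is paid at each intervention time $\tau_k$. For a truncated linear $\Phi$, he shows that the continuation region is an interval whose length is asymptotic to a multiple of $c^{1/4}$ as $c\to0^+$. He proposes other market share functions as a subject for further work.

We determine how much of this law survives when $\Phi$ is only continuous and nonincreasing. No upper bound is possible for a single value of $b$: the payoff may be flat at its maximum, and then the continuation region does not shrink to a point. We therefore disregard null sets of values of $b$.

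Let $D$ be the continuation region and $|D|$ its measure. Our first result identifies the possible power laws:

$$
|D|\asymp c^\gamma\ \text{ for some }\Phi\text{ and a non-null set of }b
\quad\Longleftrightarrow\quad \frac16<\gamma\le\frac13 . \tag{1.2}
$$

For market shares of class $C^s$, $1<s<2$, the range is exactly

$$
\frac{s}{2s+4}<\gamma\le\frac1{s+2}. \tag{1.3}
$$

Both endpoints tend to $1/4$ as $s\to2$, and a Lipschitz derivative is enough for the fourth-root law to hold at almost every $b$. Each exponent in (1.2) and (1.3) is attained for *every* $b$ in a prescribed bounded interval, by a market share arbitrarily close to the linear one in the Lipschitz norm (Theorems 5.2 and 6.1).

Exponents below $1/4$ require $D$ to break into many pieces. Indeed, let $\ell$ be the length of the longest interval in $D$. We prove that, for every market share and almost every $b$,

$$
\ell=O\big(c^{1/4}|\log c|^{a}\big)\qquad\text{for all }a>\tfrac14 . \tag{1.4}
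$$

We also construct a market share for which (1.4) fails with $a=1/4$ on a set of positive measure (Theorems 5.4 and 6.2). Finally, no market share improves on the square-root loss of value of the linear model, except for a null set of $b$ (Proposition 5.1).

The fourth-root law for a quadratic loss goes back to Barro [2] and Dixit [8]. For a piecewise linear cost, Miller and Orr [14] found a cube root. Altarovici, Muhle-Karbe and Soner [1] prove fourth-root asymptotics for portfolios with several assets. The most general result we know is that of Cai, Rosenbaum and Tankov [5], who obtain asymptotic lower bounds for tracking an Itô process. Their running loss is homogeneous of some degree $p$, which fixes the space scale $c^{1/(p+2)}$. The sensitivity of the value to small fixed costs was studied by Øksendal [15]. Cantor-type distributions appear in a static pricing problem in Leonardos and Melolidakis [13].

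In [1, 2, 3, 5, 8, 14], the shape of the loss near its minimum is prescribed by the model. Here it is not, and the rescaled problems need not have a limit. To our knowledge, the ranges (1.2) and (1.3) and the sharp bound (1.4) are new.

We use several known ideas. Impulse and restart problems are reduced to a family of stopping problems in Egami [10] and Katehakis and Veinott [11]; see also Christensen [7]. Quadratic growth for almost every perturbation, obtained by differentiating a convex value function twice, is the argument of Drusvyatskiy and Lewis [9]. The one-sided Lipschitz property of revenue is standard in posted pricing, as in Kleinberg and Leighton [12]. The improvement of a bound $O(\cdot)$ to $o(\cdot)$ at density points is in the spirit of Calderón and Zygmund [6].

Section 2 states the problem. Section 3 proves a verification theorem that needs no guess about the shape of $D$, and Section 4 studies the static problem. The estimates are proved in Section 5 and the examples are built in Section 6. Section 7 concludes.

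## 2 Formulation of the problem

Fix $\rho,\sigma,\Delta>0$, a drift $\mu\in\mathbb R$ and a Brownian motion $W$.

**Definition 2.1 (Market shares).** The class $\mathcal S_1$ consists of the continuous nonincreasing functions $\Phi$ equal to $1$ on $]-\infty,0]$ and to $0$ on $[\Delta,\infty[$. For $1<s\le2$, the class $\mathcal S_s$ consists of those $\Phi\in\mathcal S_1$ whose restriction to $[0,\Delta]$ has a derivative that is Hölder continuous of order $s-1$.

For $b\ge0$ and $t>0$, set

$$
R_b(x)=x\Phi(x)-b\Phi(x)^2,\qquad \pi(b)=\max R_b,\qquad f_b=\pi(b)-R_b,\qquad w_b(t)=|\{f_b<t\}|.
$$

We have $\pi(b)>0$, because $R_b(x)>0$ when $\Phi(x)$ is positive and small. Moreover, $f_b\ge\pi(b)$ outside $]0,\Delta[$. We often omit the index $b$.

The market share of [3] is $\Phi_0(x)=1-x/\Delta$ on $[0,\Delta]$. On this interval its payoff is $\pi_0(b)-\alpha_0(b)(x-v(b))^2$, where $\pi_0(b)$ is its maximum and

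$$
v(b)=\frac{\Delta(\Delta+2b)}{2(\Delta+b)},\qquad \alpha_0=\frac1{2(\Delta-v)},\qquad v-2b\,\Phi_0(v)=\Delta-v. \tag{2.1}
$$

**Definition 2.2 (Value function and continuation region).** An admissible control consists of stopping times $\tau_k\uparrow\infty$, with $\mathbb E\sum_k e^{-\rho\tau_k}<\infty$, and real impulses $\delta_k$ known at time $\tau_k$. The spread is

$$
X_t=x-\mu t-\sigma W_t+\sum_{\tau_k\le t}\delta_k ,
$$

and $V=V^{b,c}$ is the supremum in (1.1) over admissible controls. We set

$$
D(b,c)=\{V>\sup V-c\},\qquad m(b,c)=\pi(b)-\rho\,(\sup V-c),
$$

and let $\ell(b,c)$ be the supremum of the lengths of the intervals contained in $D(b,c)$.

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the fixed data, on $\Phi$ and on $b$. The symbol $\asymp$ means that a ratio stays between two such constants, for small values of the variable. The measure of a set of values of $b$ is its outer Lebesgue measure.

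Monotonicity alone limits how far $f$ can rise between two nearby points.

**Lemma 2.3.** *Let $\Phi\in\mathcal S_s$ with $1\le s\le2$. For $0\le x_1\le x\le x_2\le\Delta$,*

$$
f(x)\le\max\{f(x_1),f(x_2)\}+K(x_2-x_1)^s. \tag{2.2}
$$

*If $s=1$, one can take $K=1$.*

*Proof.* For $s>1$, compare $f$ with its linear interpolant. For $s=1$, the map $q\mapsto x_1q-bq^2$ is concave and $\Phi(x_2)\le\Phi(x)\le\Phi(x_1)$. Hence

$$
R(x)\ge x_1\Phi(x)-b\Phi(x)^2\ge\min_{i=1,2}\big(x_1\Phi(x_i)-b\Phi(x_i)^2\big)\ge\min_{i=1,2}R(x_i)-(x_2-x_1).\qquad\square
$$

## 3 Verification theorem

Let $\mathcal AU=\frac{\sigma^2}2U''-\mu U'-\rho U$. For $0\le m\le\pi(b)/2$, consider the obstacle problem

$$
U\ge0,\qquad \mathcal AU\le f-m\ \text{ a.e.},\qquad \mathcal AU=f-m\ \text{ on }\{U>0\}. \tag{3.1}
$$

The operator $-\mathcal A$ is coercive and $f$ is continuous. So, on any bounded interval, (3.1) has a unique solution in $H^2\cap H^1_0$; see [4, Chap. 3]. This solution belongs to $W^{2,\infty}$, since $U''=0$ a.e. on $\{U=0\}$.

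It lies below every nonnegative Lipschitz *supersolution* $\bar U$, meaning that $\mathcal A\bar U\le f-m$ in the sense of distributions. Indeed, $\mathcal A(U-\bar U)\ge0$ on $\{U>\bar U\}$, so this set is empty by the maximum principle.

Choose $T>0$ with $\sigma^2/T^2+2|\mu|/T\le\rho$. Then

$$
\bar U(x)=\frac m\rho\Big(1-\frac{\operatorname{dist}(x,[0,\Delta])}T\Big)_+^2
$$

is a supersolution. In fact, $\mathcal A\bar U=-m$ in $]0,\Delta[$, the two corners are concave, and $\mathcal A\bar U\le m\le f-m$ elsewhere. We solve (3.1) on an interval containing $[-T,\Delta+T]$ in its interior and extend by zero. This gives a solution $U_m\in W^{2,\infty}(\mathbb R)$ supported in $[-T,\Delta+T]$. By comparison,

$$
U_0=0,\qquad U_m\le U_{m'}\le U_m+(m'-m)/\rho\quad\text{for }m\le m'. \tag{3.2}
$$

In the next lemma we write $c=\max U_m$ and $D=\{U_m>0\}$, and $\ell$ is the largest length of a component of $D$. Proposition 3.2 justifies this notation.

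**Lemma 3.1.** *Let $0<m\le\pi(b)/2$. The following statements hold with constants independent of $\Phi$, $b$ and $m$.*

1. *We have $\{f<m\}\subseteq D$, and $\int_J(f-m)<0$ for each component $J$ of $D$. Moreover,*
$$
w(m)\le|D|\le2w(2m). \tag{3.3}
$$
2. *If $\int_x^y(m-f)\le M$ whenever $0\le y-x\le\ell$, then $c\le KM\ell$. In particular, $c\le Km\ell^2$.*
3. *Fix $\psi_0\in C_c^\infty(]-1,1[)$ and let $\psi(x)=t^{-1}\psi_0((x-z)/t)$, with $z\in\mathbb R$ and $0<t\le\Delta+2T$. Then*
$$
\int(m-f)\psi\le\frac{Kc}{t^2}\ \text{ if }\psi\ge0,\qquad \Big|\int(m-f)\psi\Big|\le\frac{Kc}{t^2}\ \text{ if }\operatorname{supp}\psi\subseteq D. \tag{3.4}
$$
*In particular, if $f\le m/2$ on an interval of length $t$, then $mt^2\le Kc$.*

*Proof.* Write $U=U_m$, and note that $U'=0$ wherever $U=0$.

(1) If $U(x)=0$ and $f(x)<m$, then $U''<0$ a.e. near $x$, which contradicts $U\ge0$. Integrating the equation over $J$ gives $\int_J(f-m)=-\rho\int_JU<0$. Thus $\int_Df\le m|D|$, and $f\ge2m$ on at most half of $D$.

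(2) Let $x$ lie in a component $]a,a'[$. Integrating the equation over $[x,a']$ gives

$$
\frac{\sigma^2}2U'(x)-\mu U(x)\le\int_x^{a'}(m-f)\le M.
$$

Now apply Gronwall's inequality, with $U(a)=0$ and $\ell\le\Delta+2T$. Since $f\ge0$, the choice $M=m\ell$ is always allowed.

(3) Integration by parts gives $|\int\psi\,\mathcal AU|\le Kc/t^2$, and (3.4) follows from (3.1). For the last claim, take $\psi\ge0$ of integral one, supported in the given interval. $\square$

**Proposition 3.2 (Verification theorem).** *If $0<m\le\pi(b)/2$ and $c=\max U_m$, then*

$$
V^{b,c}=\frac{\pi(b)-m}\rho+U_m,\qquad D(b,c)=\{U_m>0\},\qquad m(b,c)=m. \tag{3.5}
$$

*For each $B>0$ there is $c_0>0$ such that this covers all $b\in[0,B]$ and $c\in\,]0,c_0]$. In this range, $D(b,c)$ increases with $c$, and $m(b,c)$ is continuous and strictly increasing in $c$, with $m(b,0^+)=0$.*

*Proof.* Lemma 3.1(1) gives $c>0$. Let $\tilde V=(\pi(b)-m)/\rho+U_m$. Then $\mathcal A\tilde V+R\le0$ a.e., and $\tilde V(y)-c\le\tilde V(x)$ for all $x,y$. Itô's formula applies to $W^{2,\infty}$ functions of a Brownian motion with drift. Using it between interventions, we find that every admissible control earns at most $\tilde V(x)$.

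Equality holds for the control that moves $X$ to a fixed maximum point of $U_m$ whenever $U_m(X)=0$. This control is admissible, because the times between consecutive interventions are positive, independent and identically distributed. This proves (3.5).

By (3.2), the map $m\mapsto\max U_m$ is continuous and nondecreasing, and it vanishes at $0$. By (3.5), it is injective. Finally, the functions $f_b$, $b\in[0,B]$, are uniformly equicontinuous, and $\pi(b)\ge\pi(B)$. So $f_b\le\pi(b)/4$ on an interval whose length does not depend on $b$. Lemma 3.1(3) then bounds $\max U_{\pi(b)/2}$ below by some $c_0>0$. $\square$

**Remark 3.3.** By (3.5), the loss $\pi(b)/\rho-V(x)$ lies between $m/\rho-c$ and $m/\rho$. Under the control above, every price change after the first has size at most $\ell$.

## 4 The optimal static spread

The function $\pi$ is convex and nonincreasing. If $x$ maximizes $R_b$, then $-\Phi(x)^2$ is a subgradient of $\pi$ at $b$.

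**Definition 4.1 (Regular values).** A value $b>0$ is *regular* if $\pi'(b)$ exists and there is a number $\pi''(b)\ge0$ such that all subgradients of $\pi$ at $b+r$ equal $\pi'(b)+\pi''(b)r+o(r)$ as $r\to0$.

Almost every $b$ is regular, by Lebesgue's theorem on monotone functions. At a regular $b$, the optimal share $q=\sqrt{-\pi'(b)}>0$ is unique, and so is the maximizer $x^*=(\pi(b)+bq^2)/q$. Hence the sets $\{f\le t\}$ shrink to $x^*$ as $t\to0^+$. Define

$$
\eta=x^*-2bq,\qquad \alpha=\frac{2q^4}{\eta^2\,\pi''(b)}\in\,]0,\infty]. \tag{4.1}
$$

The number $\eta$ is the markup over the marginal operating cost. For $\Phi_0$, one finds $\alpha=\alpha_0$. Writing $f$ and $\Phi$ for their values at $x^*+y$, we have the identity

$$
f=b(\Phi-q)^2-\eta(\Phi-q)-y\Phi. \tag{4.2}
$$

**Lemma 4.2.** *Let $\Phi\in\mathcal S_s$ with $1\le s\le2$, and let $b$ be regular. Then $\eta\ge0$, and $\eta>0$ if $\Phi$ is Lipschitz. As $y\to0$:*

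1. *$|\Phi-q|\le K\sqrt f$ and $y^2\le(1/\alpha+o(1))f$. If $\eta=0$, then also $|y|\le Kf$.*
2. *If $\eta>0$ and $y<0$, then $f\le K|y|^s$.*
3. *If $\alpha<\infty$, then $f\le\alpha y^2+o(|y|^s)$.*

*Proof.* Suppose that $\eta<0$, or that $\eta=0$ and $\Phi$ is Lipschitz. Then (4.2) is negative for small $y>0$, which is impossible.

(1) Let $A>\pi''(b)$. For small $|r|$, the inequality $R_{b+r}\le\pi(b+r)$ gives

$$
f\ge\pi(b)-\pi(b+r)-r\Phi^2\ge r(q^2-\Phi^2)-\tfrac12Ar^2 .
$$

For small $y$ we may take $r=(q^2-\Phi^2)/A$, and we obtain $(q^2-\Phi^2)^2\le2Af$. Therefore

$$
|\Phi-q|\le\Big(\frac{\sqrt{2\pi''(b)}}{2q}+o(1)\Big)\sqrt f .
$$

By (4.2), $|y|\Phi\le f+b(\Phi-q)^2+\eta|\Phi-q|$. The other two claims follow.

(2) For $s>1$, use $f'(x^*)=0$. For $s=1$, we have $0\le b(\Phi-q)\le\eta$ for small $y<0$, so (4.2) gives $f\le|y|$.

(3) Let $x_r$ maximize $R_{b+r}$. By regularity, $\Phi(x_r)^2=q^2-\pi''(b)r+o(r)$, and so

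$$
f(x_r)=\pi(b)-\pi(b+r)-r\Phi(x_r)^2=\tfrac12\pi''(b)r^2+o(r^2).
$$

Now (4.2) gives $x_r-x^*=\vartheta r+o(r)$, where $\vartheta=\eta\pi''(b)/(2q^2)>0$. Note that $\alpha\vartheta^2=\pi''(b)/2$.

Fix $\varepsilon\in\,]0,1[$. For small $y$, the two points $x_r$ with $r=(1\pm\varepsilon)y/\vartheta$ lie on opposite sides of $x^*+y$, at most $3\varepsilon|y|$ apart. By (2.2),

$$
f(x^*+y)\le\alpha(1+\varepsilon)^2y^2+o(y^2)+K(3\varepsilon|y|)^s .
$$

Since $\varepsilon$ is arbitrary, the claim follows. $\square$

## 5 Estimates with respect to the intervention cost

### 5.1 The loss of value

We first bound the loss from below. The same argument recovers the classical formula when $\Phi'$ is Lipschitz, which shows that the constant is sharp.

**Proposition 5.1.** *Let $\Phi\in\mathcal S_1$ and let $b$ be regular. For every $x$,*

$$
\liminf_{c\to0^+}\frac{\pi(b)/\rho-V^{b,c}(x)}{\sqrt c}\ge\frac\sigma\rho\sqrt{\frac{2\alpha}3}>0 .
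$$

*If $\Phi\in\mathcal S_2$, then $\alpha<\infty$, the limit exists and equals this bound, and*

$$
\ell(b,c)\sim|D(b,c)|\sim2\Big(\frac{6\sigma^2c}\alpha\Big)^{1/4}.
$$

*Proof.* For $A,r>0$, let $P(x^*+y)=\frac A{6\sigma^2}(r^2-y^2)_+^2$. This function is $C^1$, and

$$
\mathcal AP=Ay^2-\tfrac13Ar^2+O(r^3)\qquad\text{for }|y|<r.
$$

Take $A<\alpha$, $\varepsilon\in\,]0,1[$ and $r^2=3(1+\varepsilon)m/A$. By Lemma 4.2(1), $f\ge Ay^2$ near $x^*$, and $f$ is bounded away from zero elsewhere. So $P$ is a supersolution for small $m$, and $U_m\le P$. Hence

$$
|D|\le2r,\qquad c\le\frac{Ar^4}{6\sigma^2}=\frac{3(1+\varepsilon)^2m^2}{2\sigma^2A}.
$$

With Remark 3.3, this proves the first claim.

If $\Phi\in\mathcal S_2$, parts (1) and (2) of Lemma 4.2 show that $\alpha<\infty$. Take $A>\alpha$ and $r^2=3(1-\varepsilon)m/A$. By part (3), $\mathcal AP\ge f-m$ for $|y|<r$ and small $m$. The maximum principle gives $P\le U_m$, so $\ell\ge2r$ and $c\ge Ar^4/(6\sigma^2)$. Let $A\to\alpha$ and $\varepsilon\to0$ in both sets of bounds. $\square$

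### 5.2 The measure of the continuation region

**Theorem 5.2.** *Let $\Phi\in\mathcal S_s$ with $1\le s<2$.*

1. *At every regular $b$ with $\eta>0$, and thus at almost every $b$ if $\Phi$ is Lipschitz,*
$$
\kappa\,c^{1/(s+2)}\le\ell(b,c)\le|D(b,c)|=o\big(c^{s/(2s+4)}\big)\qquad\text{as }c\to0^+ .
$$
2. *Let $\gamma>0$. If $|D(b,c)|\asymp c^\gamma$ for all $b$ in a non-null set, then $s/(2s+4)<\gamma\le1/(s+2)$.*

When $s=1$ the markup may vanish. The following lemma handles this case.

**Lemma 5.3.** *Let $\Phi\in\mathcal S_1$ and $\gamma>0$. The regular values $b$ with $\eta=0$ and $|D(b,c)|\asymp c^\gamma$ form a null set.*

*Proof.* Fix such a $b$, and let $d_b(t)=\operatorname{diam}\{f_b\le t\}$. For small $t$, Lemma 4.2(1) gives $d(t)\le Kt$. By (2.2), $f\le t+d(t)$ on the convex hull of $\{f\le t\}$. Hence

$$
w(t)\le d(t)\le w(Kt). \tag{5.1}
$$

*Step 1: $d(t)$ is comparable to a power of $t$.* Lemma 3.1(2) gives $m(c)\ge\kappa c^{1-2\gamma}$. Since $m(0^+)=0$, we have $\gamma<1/2$.

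For the opposite bound, write $m=m(c)$ and $2k=m(2c)-m(c)$, and let $D'=\{U_{m+k}>0\}\supseteq D$. In a component of $D'$ of length $t$, place a rescaled test function $\psi\ge0$ of integral one. Apply the first inequality in (3.4) at level $m+2k$ and the second at level $m+k$. Subtracting, we get $kt^2\le Kc$.

By (2.2) and Lemma 3.1(1), two points of $\{f<m\}$ at distance at most $k$ lie in the same component of $D'$. Every component of $D$ meets $\{f<m\}$. So $D$ is covered by at most $1+d(m)/k\le Km(2c)/k$ components of $D'$, and

$$
\kappa c^\gamma\le|D|\le K\,m(2c)\,c^{1/2}k^{-3/2}.
$$

It follows that

$$
m(2c)^{1/3}-m(c)^{1/3}\le\frac{2k}{m(2c)^{2/3}}\le Kc^{(1-2\gamma)/3}.
$$

Summing over $c/2,c/4,\dots$ gives $m(c)\le Kc^{1-2\gamma}$. Thus $|D|\asymp m^p$ with $p=\gamma/(1-2\gamma)$. By (3.3) and (5.1), $d(t)\asymp t^p$. Since $d(t)\le Kt$, we have $p\ge1$.

*Step 2: a density argument.* For an integer $M\ge1$, let $E$ be the set of regular $b\in[1/M,M]$ such that $\eta=0$ and

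$$
t^p/M\le d_b(t)\le Mt^p\qquad\text{for all }0<t\le1/M.
$$

It suffices to show that $E$ is null. On $E$ we have $q(b)^2=\pi(b)/b$. As $\pi$ is positive, nonincreasing and Lipschitz,

$$
\kappa(b''-b')\le q(b')^2-q(b'')^2\le K(b''-b')\qquad\text{for }b'<b''\text{ in }E, \tag{5.2}
$$

with constants independent of $b',b''$. Moreover,

$$
f_{b'}(x^*(b''))+f_{b''}(x^*(b'))=(b''-b')\big(q(b')^2-q(b'')^2\big)\le K(b''-b')^2 .
$$

The upper bound on $d_{b'}$ therefore gives $|x^*(b'')-x^*(b')|\le K(b''-b')^{2p}$ when $b''-b'$ is small.

Suppose that $E$ is not null, and let $b\in E$ be a point of outer density one. Fix a small $\varepsilon>0$. For small $r$, the set $E\cap[b-2r,b+2r]$ contains points $b_0<\dots<b_n$ with $b_0\le b-r$, $b_n\ge b+r$ and steps at most $\varepsilon r$. Summing along this chain,

$$
|x^*(b_n)-x^*(b_0)|\le K\varepsilon^{2p-1}r^{2p}.
$$

By (5.2) and Lemma 4.2(1), we have $q(b_n)<\Phi<q(b_0)$ on $\{f_b\le\kappa r^2\}$, for some $\kappa$ independent of $\varepsilon$. Since $\Phi$ is monotone, this set lies between $x^*(b_0)$ and $x^*(b_n)$. So $d_b(\kappa r^2)\le K\varepsilon^{2p-1}r^{2p}$. For small $\varepsilon$, this contradicts the lower bound on $d_b$. $\square$

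*Proof of Theorem 5.2.* (1) By Lemma 4.2(2), $f\le m/2$ on an interval of length $\kappa m^{1/s}$. Lemma 3.1 then gives

$$
m\le Kc^{s/(s+2)},\qquad \ell\ge\kappa m^{1/s},\qquad c\le Km\ell^2\le K\ell^{s+2}.
$$

The last inequality is the required lower bound.

By (3.3) and Lemma 4.2(1), $|D|=O(\sqrt m)$. If $\alpha=\infty$, the same results give $|D|=o(\sqrt m)$. If $\alpha<\infty$, Lemma 4.2(3) gives $f=o(|y|^s)$, because $s<2$. Then, for every $M$ and all small $m$, we have $f\le m/2$ on an interval of length $Mm^{1/s}$. Hence $m=o(c^{s/(s+2)})$ by Lemma 3.1(3). The upper bound follows in both cases.

(2) By Lemma 5.3, the given set contains a regular $b$ with $\eta>0$. Apply (1) at that value. $\square$

### 5.3 The longest interval

We now show that a given long interval can lie in $D(b,c)$ only for a narrow range of $b$.

**Theorem 5.4.** *Let $\Phi\in\mathcal S_1$ and $B>0$. There are $K,c_0>0$ such that*

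$$
\big|\{b\in[0,B]:\ell(b,c)>t\}\big|\le\frac{Kc}{t^4}\qquad\text{for all }t>0,\ 0<c\le c_0 . \tag{5.3}
$$

*Consequently, for almost every $b\ge0$ and every $a>1/4$, we have $\ell(b,c)=O(c^{1/4}|\log c|^a)$ as $c\to0^+$.*

*Proof.* In this proof the constants are uniform in $b\in[0,B]$. We may assume $t\le\Delta+2T$, since otherwise the set is empty. We may also assume $t^3\ge K_1c$ for a large constant $K_1$, since otherwise $c/t^4$ is bounded below and (5.3) is trivial.

Fix $z$, and suppose that $[z-t,z+t]$ lies in both $D(b,c)$ and $D(b',c)$. We claim that

$$
|b-b'|\le Kc/t^3 . \tag{5.4}
$$

First apply (3.4) with a nonnegative test function of integral one supported in $]z,z+t[$. There $R_b\le\Delta\Phi(z)$, so for large $K_1$,

$$
\Delta\Phi(z)\ge\pi(b)-m-Kc/t^2\ge\pi(B)/4 .
$$

In particular, $z<\Delta$.

Next take $\psi$ in (3.4) with $\psi_0$ odd, nonzero and nonnegative on $[0,1]$. Since $\int\psi=0$,

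$$
\Big|\int R_b\psi\Big|+\Big|\int R_{b'}\psi\Big|\le Kc/t^2 . \tag{5.5}
$$

Let $A_j=-\int\Phi^j\psi$ for $j=1,2$. Pairing $z-y$ with $z+y$ and using monotonicity, we get $A_1\ge0$ and $A_2\ge\Phi(z)A_1$. Also $(x-z)\psi\ge0$, and $\Phi\ge\Phi(z)$ to the left of $z$. Hence

$$
\int R_b\psi=\int(x-z)\Phi\psi-zA_1+bA_2\ge\kappa t-\Delta A_1 .
$$

For large $K_1$, this and (5.5) give $A_1\ge\kappa t$, and so $A_2\ge\kappa t$. But (5.5) also gives $|b-b'|A_2\le Kc/t^2$. This proves (5.4).

If $\ell(b,c)>3t$, then $D(b,c)$ contains $[z-t,z+t]$ for some $z\in t\mathbb Z\cap[-T,\Delta+T]$. There are at most $K/t$ such points. By (5.4), each accounts for a set of $b$ of diameter at most $Kc/t^3$. Replacing $t$ by $t/3$, we obtain (5.3).

Finally, use (5.3) with $c=2^{-n}$ and $t=2^{-n/4}n^a$. Since $\sum n^{-4a}<\infty$, the Borel–Cantelli lemma gives the last claim along this sequence. It extends to all small $c$ because $\ell$ is nondecreasing in $c$. Countably many values of $a$ and $B$ suffice. $\square$

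This yields a general form of the lack of robustness found in [3, 15]. The map $c\mapsto V^{b,c}(x)$ is convex, and we write $\partial_c^-$ for its left derivative.

**Corollary 5.5.** *Let $\Phi\in\mathcal S_1$. For almost every $b$, every $a>1/2$, every $x$ and all small $c$,*

$$
-\partial_c^-V^{b,c}(x)\ge\kappa\,c^{-1/2}|\log c|^{-a}.
$$

*Proof.* Consider the optimal control of Proposition 3.2. Its payoff is affine in the cost, so $-\mathbb E\sum_ke^{-\rho\tau_k}$ is a subgradient at $c$. The mean exit time from an interval of length at most $\ell$ is at most $K\ell^2$. Thus $\mathbb E\tau_k\le Kk\ell^2$, and Jensen's inequality gives $\mathbb E\sum_ke^{-\rho\tau_k}\ge\kappa/\ell^2$. Apply Theorem 5.4. $\square$

## 6 Sharpness of the estimates

### 6.1 Every admissible exponent occurs

We construct a market share whose optimal static spread moves along a Cantor set as $b$ varies. The gaps of this set keep the continuation intervals short, and its dimension determines how many there are.

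**Theorem 6.1.** *Let $1\le s<2$, $s/(2s+4)<\gamma\le1/(s+2)$ and $B,\varepsilon>0$. There is $\Phi\in\mathcal S_s$, with $\Phi-\Phi_0$ of Lipschitz constant at most $\varepsilon$, such that for every $b\in[0,B]$,*

$$
|D(b,c)|\asymp c^\gamma,\qquad \ell(b,c)\asymp c^{1/(s+2)},\qquad m(b,c)\asymp c^{s/(s+2)} .
$$

*Proof.* We leave the case $(s,\gamma)=(1,1/3)$ to the end. Otherwise, by the intermediate value theorem, there is $\beta\in\,]0,1[$ with $\beta\ge s-1$ and

$$
\gamma=\frac{sp}{s+2},\qquad\text{where } p=\frac\beta{1+\beta}+\frac{1-\beta}s . \tag{6.1}
$$

Indeed, $p=1/s$ at $\beta=s-1$ and $p=1/2$ at $\beta=1$.

*Step 1: construction.* Choose a compact interval $I\subset\,]0,\Delta[$ and a smooth cutoff $\chi$, supported in $I$ and equal to $1$ near $v([0,B])$. The increasing function

$$
G_0(x)=\frac{\Delta(2x-\Delta)}{2(\Delta-x)}
$$

satisfies $G_0(v(b))=b$ and $x-2G_0\Phi_0=\Delta-x$.

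Divide $I$ into $N$ equal parts. In each part, build the Cantor set obtained by repeatedly keeping the two end intervals of relative length $2^{-1/\beta}$. Call the intervals kept *basic intervals*, and let $F$ be the union of the $N$ Cantor sets. Let $G$ equal $G_0$ at the $N+1$ division points and be an affine copy of the corresponding Cantor function on each part. Then $G$ is nondecreasing and constant on the gaps of $F$. For fixed $N$, it is $\beta$-Hölder, and its increment over a basic interval $J$ is comparable to $|J|^\beta$.

Let $\Psi$ solve

$$
\Psi'=-\frac\Psi{x-2G\Psi}
$$

with $\Psi=\Phi_0$ at the left end of $I$. With $G_0$ in place of $G$, the solution is $\Phi_0$, and the denominator is bounded away from zero. Since $G\to G_0$ uniformly as $N\to\infty$, the solution $\Psi$ exists on $I$ for large $N$ and tends to $\Phi_0$ in $C^1(I)$. Its derivative is negative and $\beta$-Hölder, and

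$$
(x\Psi-b\Psi^2)'=2(G-b)\Psi\Psi' . \tag{6.2}
$$

Let $h=0$ on $F$, and on each gap $]a,a'[$ let

$$
h(x)=\Big(\frac{(x-a)(a'-x)}{a'-a}\Big)^s .
$$

Then $h$ is comparable to $\operatorname{dist}(\cdot,F)^s$, and it is Lipschitz uniformly in $N$. If $s>1$, then $h'$ vanishes on $F$ and, by scaling, has the same $(s-1)$-Hölder constant on all gaps. So $h'$ is $(s-1)$-Hölder on $I$. Set

$$
\Phi=\Phi_0+\chi\,(\Psi-h/N-\Phi_0).
$$

As $N\to\infty$, $\Phi-\Phi_0\to0$ in the Lipschitz norm. In particular, $\Phi\in\mathcal S_s$ for large $N$.

*Step 2: the payoff.* Where $\chi=1$, we have

$$
R_b=x\Psi-b\Psi^2-\frac hN\Big(x-2b\Psi+\frac{bh}N\Big).
$$

By (2.1), there is $r_0>0$ such that, for all $b\in[0,B]$ and large $N$, we have $\chi=1$ on $I_b=[v(b)-r_0,v(b)+r_0]$ and the last bracket is bounded below there by a positive constant. For large $N$, uniformly in $b$, the interior of $I_b$ contains all maximizers of $R_b$ and a point $z\in F$ with $G(z)=b$. Fix such an $N$.

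By (6.2), $z$ maximizes $R_b$, and on $I_b$,

$$
f(x)\asymp g(x)+\operatorname{dist}(x,F)^s,\qquad g(x)=\int_z^x(G-b)\ge0 . \tag{6.3}
$$

Since $G$ is monotone and $\beta$-Hölder,

$$
\kappa\,|G(x)-b|^{1+1/\beta}\le g(x)\le K|x-z|^{1+\beta}. \tag{6.4}
$$

For the lower bound, note that $|G-b|\ge|G(x)-b|/2$ on an interval of length $\kappa|G(x)-b|^{1/\beta}$ between $z$ and $x$.

*Step 3: the sublevel sets.* For small $t$, we have $\{f<t\}\subset I_b$. Put $r=t^{1/(1+\beta)}$ and $\delta=t^{1/s}\le r$.

For a small constant $\kappa$, take a basic interval containing $z$ whose length is comparable to $\kappa r$. It contains a number comparable to $(r/\delta)^\beta$ of disjoint basic intervals of length comparable to $\kappa\delta$. On these, $f<t$ by (6.3) and (6.4).

Conversely, suppose that $f(x)<t$. Then $\operatorname{dist}(x,F)\le K\delta$ and $|G(x)-b|\le Kr^\beta$. Fix a generation of basic intervals with length comparable to $\delta$. The point $x$ is within $K\delta$ of one of them, which $G$ maps into $[b-Kr^\beta,b+Kr^\beta]$. There are at most $K(r/\delta)^\beta$ such intervals, since their images have disjoint interiors and length at least $\kappa\delta^\beta$.

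Therefore $w(t)\asymp\delta(r/\delta)^\beta=t^p$, and (3.3) gives $|D|\asymp m^p$.

*Step 4: the relation between $m$ and $c$.* Every component $J$ of $D$ meets $\{f<m\}$, and $|D|\to0$. So $J\subset I_b$ for small $c$. Either the middle third of $J$ misses $F$, or $J$ contains a basic interval of comparable length, together with its central gap. In both cases, (6.3) shows that the mean of $f$ over $J$ is at least $\kappa|J|^s$. Lemma 3.1 gives $\ell\le Km^{1/s}$ and $c\le Km^{1+2/s}$.

On the other hand, $f\le K|x-z|^s$ near $z$, by (6.3) and (6.4). Lemma 3.1 then gives $\ell\ge\kappa m^{1/s}$ and $c\ge\kappa m^{1+2/s}$. With (6.1), this proves the three estimates.

*Step 5: the case $(s,\gamma)=(1,1/3)$.* Assume $\varepsilon<1/\Delta$, and take $\Phi=\Phi_0-\varepsilon\operatorname{dist}(x,\frac\Delta N\mathbb Z)$ on $[0,\Delta]$. For large $N$ and $x$ near $v(b)$, the one-sided slopes of $R_b$ are close to $\pm\varepsilon(\Delta-v(b))$, uniformly in $b\in[0,B]$. So the maximizers are finitely many grid points, and near them $f$ is comparable to the distance from this finite set. Then $w(t)\asymp t$, and Step 4 applies with $s=1$ and this set in place of $F$. $\square$

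Theorems 5.2 and 6.1 together prove (1.2) and (1.3).

### 6.2 The logarithm is necessary

Here we add thin spikes to the parabolic loss, at a sequence of scales. They have small total support, so they leave the static optimum unchanged for most $b$. On average, however, they flatten the parabola on each cell of the corresponding scale.

**Theorem 6.2.** *Let $B,\varepsilon>0$. There is $\Phi\in\bigcap_{1\le s<2}\mathcal S_s$, with $\Phi-\Phi_0$ of Lipschitz constant at most $\varepsilon$, such that*

$$
\limsup_{c\to0^+}\frac{\ell(b,c)}{(c\,|\log c|)^{1/4}}=\infty
$$

*for all $b\in[0,B]$ outside a set of measure at most $\varepsilon$.*

*Proof.* *Step 1: construction.* Let $I=v([0,B])$, $L_1=|I|$ and $L_{n+1}=L_n/n^4$. Divide $I$ into closed *$n$-cells* of length $L_n$. Divide each $n$-cell into $n^2$ equal *blocks*. Each block consists of $n^2$ cells of generation $n+1$, and we call the first of them an *$n$-wall*.

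On an $n$-cell $[a,a']$, set

$$
g_n(x)=\frac{(x-a)(a'-x)}{2(\Delta-a)^2}.
$$

Let $h_n$ vanish outside the $n$-walls. On each wall, let it be a multiple of a fixed smooth nonnegative bump, rescaled to the wall, such that $h_n$ and $g_n$ have the same integral over the block. Then, for $j=0,1,2$ and $x,y\in I$,

$$
\|h_n^{(j)}\|_\infty\le Kn^{2+4j}L_n^{2-j},\qquad \Big|\int_x^y(h_n-g_n)\Big|\le\frac{KL_n^3}{n^2}. \tag{6.5}
$$

By interpolation, the $C^s$ norms of the $h_n$ are summable for each $1\le s<2$. Set $h=\sum_{n\ge N}h_n$ and $\Phi=\Phi_0-h$. For large $N$, this is a market share with the stated regularity and distance from $\Phi_0$.

*Step 2: the choice of $b$.* Let $\theta_n=1/(n\log n\log\log n)$. Let $E_n$ be the union of the $(n+1)$-cells lying within $\theta_nL_n$ of the midpoint of their $n$-cell. Under normalized Lebesgue measure on $I$, the sets $E_n$ are independent, with probabilities asymptotic to $2\theta_n$. Since $\sum\theta_n=\infty$, almost every point lies in infinitely many of them.

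The walls with $n\ge N$ cover a proportion at most $\sum_{n\ge N}n^{-2}$ of $I$, and $v$ is a diffeomorphism. So, for large $N$ and all $b$ outside a set of measure at most $\varepsilon$, the point $v=v(b)$ is interior to $I$, lies in none of these walls, and lies in infinitely many $E_n$. Fix such a $b$.

On $[0,\Delta]$ we have

$$
\pi_0-R_b=\alpha_0(x-v)^2+h\,(x-2b\Phi_0+bh). \tag{6.6}
$$

By (2.1), the last bracket equals $\Delta-v+O(|x-v|+h)$. It is thus positive within a fixed distance of $v$. If $N$ is large, independently of $b$, it follows that (6.6) is at least $\alpha_0(x-v)^2/2$ on $[0,\Delta]$. As $h(v)=0$, we conclude that $\pi(b)=\pi_0(b)$ and that (6.6) equals $f$.

*Step 3: the averaged loss.* Take a large $n$ with $v\in E_n$. Write $L=L_n$, $\theta=\theta_n$ and $m_0=\alpha_0L^2/4$. Let $Q$ be the $n$-cell containing $v$.

Since $v$ lies in no wall, $h_k=0$ on $Q$ for $N\le k<n$. By (6.5), $\sum_{k>n}h_k\le KL^2/n^6$. Hence, on $Q$,

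$$
f=\alpha_0(x-v)^2+(\Delta-v)h_n+O(\theta L^2).
$$

On the two neighbouring cells, the same relation holds with $\ge$ in place of $=$. By (6.5), replacing $h_n$ by $g_n$ changes integrals over intervals by $O(\theta L^3)$. On each of these three cells $[a,a']$,

$$
\alpha_0(x-v)^2+(\Delta-v)g_n=\alpha_0\big[(x-v)^2+(x-a)(a'-x)\big]+O(L^3).
$$

The square bracket is affine and agrees with $(x-v)^2$ at $a$ and $a'$. Since $v\in E_n$, the right-hand side is $m_0+O(\theta L^2)$ on $Q$, and at least $m_0-O(\theta L^2)$ on its neighbours. Outside the three cells, $|x-v|\ge L$, so $f\ge m_0$. Thus there is $K_0>0$, independent of $n$, such that

$$
\int_x^y(m_0-f)\le K_0\theta L^3\ \text{ for all }x<y,\qquad
\int_x^y(f-m_0)\le K_0\theta L^3\ \text{ for }x<y\text{ in }Q. \tag{6.7}
$$

*Step 4: a long interval at a small cost.* Let $m=m_0+8K_0\theta L^2$, $U=U_m$ and $c_n=\max U$. By (3.3), $\ell\le2w(2m)\le KL$. The first bound in (6.7) and Lemma 3.1(2) give

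$$
c_n\le K\theta L^4 .
$$

Suppose that $U(x_0)=0$ at a point $x_0$ in the left half of $Q$. Then $U'(x_0)=0$. Integrating $\mathcal AU\le f-m$ and using the second bound in (6.7), we get

$$
\frac{\sigma^2}2U'(x)\le Kc_n+K_0\theta L^3-8K_0\theta L^2(x-x_0)\qquad\text{for }x_0\le x\le x_0+L/2 .
$$

A second integration gives

$$
\frac{\sigma^2}2U(x_0+L/2)\le K\theta L^5-\tfrac12K_0\theta L^4 ,
$$

which is negative for large $n$. This is impossible, so $\ell(b,c_n)\ge L/2$.

Finally, $|\log(\theta L^4)|\le Kn\log n$, and $c|\log c|$ is increasing near $0$. Therefore

$$
c_n|\log c_n|\le K\theta L^4\,n\log n\le\frac{K\,\ell(b,c_n)^4}{\log\log n}.
$$

This holds for infinitely many $n$, and $c_n\to0$ along them. $\square$

## 7 Conclusions

We have studied the retailer's problem with a constant intervention cost, a Brownian wholesale price with drift, and a general continuous nonincreasing market share. The fourth-root law for the measure of the continuation region holds for almost every operating cost when $\Phi'$ is Lipschitz. In each lower Hölder class it can fail on a whole interval of operating costs, and the exponents that can replace $1/4$ on a non-null set are exactly those in (1.2) and (1.3).

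Two features of the linear model persist as bounds, for every market share and almost every operating cost. The loss of value is at least of order $\sqrt c$. The longest continuation interval is at most of order $c^{1/4}$, up to a logarithmic factor whose critical exponent is $1/4$.

We have not treated the state-dependent cost $c+\lambda\Phi$ of [3, Section 6]. In that case the market share also enters the obstacle, and (3.3) is no longer available.

## References

[1] A. Altarovici, J. Muhle-Karbe, H. M. Soner, *Asymptotics for fixed transaction costs*, Finance Stoch. 19 (2015), 363–414.

[2] R. J. Barro, *A theory of monopolistic price adjustment*, Rev. Econ. Stud. 39 (1972), 17–26.

[3] M. Basei, *Optimal price management in retail energy markets: an impulse control problem with asymptotic estimates*, arXiv:1803.08166.

[4] A. Bensoussan, J.-L. Lions, *Applications of variational inequalities in stochastic control*, North-Holland, 1982.

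[5] J. Cai, M. Rosenbaum, P. Tankov, *Asymptotic lower bounds for optimal tracking: a linear programming approach*, Ann. Appl. Probab. 27 (2017), 2455–2514.

[6] A. P. Calderón, A. Zygmund, *Local properties of solutions of elliptic partial differential equations*, Studia Math. 20 (1961), 171–225.

[7] S. Christensen, *On the solution of general impulse control problems using superharmonic functions*, Stochastic Process. Appl. 124 (2014), 709–729.

[8] A. Dixit, *Analytical approximations in models of hysteresis*, Rev. Econ. Stud. 58 (1991), 141–151.

[9] D. Drusvyatskiy, A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc. 139 (2011), 2519–2527.

[10] M. Egami, *A direct solution method for stochastic impulse control problems of one-dimensional diffusions*, SIAM J. Control Optim. 47 (2008), 1191–1218.

[11] M. N. Katehakis, A. F. Veinott, *The multi-armed bandit problem: decomposition and computation*, Math. Oper. Res. 12 (1987), 262–268.

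[12] R. Kleinberg, T. Leighton, *The value of knowing a demand curve: bounds on regret for online posted-price auctions*, Proc. 44th IEEE FOCS (2003), 594–605.

[13] S. Leonardos, C. Melolidakis, *On the mean residual life of Cantor-type distributions: properties and economic applications*, arXiv:1906.03443.

[14] M. H. Miller, D. Orr, *A model of the demand for money by firms*, Quart. J. Econ. 80 (1966), 413–435.

[15] B. Øksendal, *Stochastic control problems where small intervention costs have big effects*, Appl. Math. Optim. 40 (1999), 355–375.
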